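# The Cost of an Exploration Basis: Near-Optimal Lower Bounds for Barycentric Spanners of Key-term Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational bandit can explore with a barycentric spanner, a set of $d$ key-terms that expresses every key-term with coefficients in $[-1,1]$. The spanner is usually treated as cheap preprocessing. It is computed by the swap algorithm of Knuth and of Awerbuch and Kleinberg, which reaches coefficients at most $1+\epsilon$ with $O(d^2\epsilon^{-1}\log d)$ linear optimization calls. We show that this algorithm is optimal up to logarithmic factors. For $e^{-cd}\le\epsilon\le c/\log^2 d$, every randomized algorithm needs $\Omega(d^2\epsilon^{-1}/\log^4(d/\epsilon))$ calls. For each small constant $\epsilon$ it needs $d^{2-O(\sqrt\epsilon)}$ calls, and for an exact spanner it needs $2^{\Omega(d)}$. When the key-terms are listed explicitly, we prove that finding an exact spanner is PLS-complete, even for 0/1 vectors with three ones each. With two ones each, the problem is solvable in polynomial time.

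## 1 Introduction

A conversational recommender learns faster by asking the user about key-terms, which are topics attached to groups of items (Zhang et al. 2020). Wang et al. (2023) argued that these questions should cover all directions of the feature space and should be cheap to choose. Their algorithm ConLinUCB-BS samples questions from an exact barycentric spanner of the key-term set, precomputed by the method of Awerbuch and Kleinberg (2008). Spanners play the same role in linear bandits (Dani, Hayes, and Kakade 2008) and in contextual bandits with large action sets (Zhu et al. 2022).

The known guarantees for this precomputation leave two questions. (a) They concern approximate spanners and diverge as the approximation factor tends to one. Can an exact spanner be found in polynomial time? (b) The swap algorithm makes about $d/\epsilon$ swaps and spends about $d$ optimization calls looking for each one. Can a different algorithm save either factor?

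We give negative answers to both. The answer to (a) holds unless every problem in the local search class PLS is solvable in polynomial time. The answer to (b), for small $\epsilon$, is unconditional.

For (b) we build key-term sets in which every approximate spanner contains the last vector of a hidden sequence. Each step of the sequence changes the dual vectors of many basis elements at once, but makes only one of these elements improvable in a new way. An optimization call can examine only one candidate. The main difficulty is to exclude every other approximate spanner, because an algorithm may output any basis and need not proceed by swaps.

Our contributions are as follows.

- We prove that the Awerbuch–Kleinberg algorithm is optimal in both $d$ and $\epsilon$, up to logarithmic factors, for $e^{-cd}\le\epsilon\le c/\log^2d$ (Theorem 4).
- We prove a nearly quadratic lower bound for small constant $\epsilon$ (Theorem 5).
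- We prove that finding an exact spanner is PLS-complete even when each key-term is the average of three orthonormal arms. On such inputs, every swap rule can take exponentially long (Theorem 6).

## 2 Related Work

Key-term selection has been based on estimation error (Zhang et al. 2020), spanners and confidence radii (Wang et al. 2023), and experimental design (Li, Liu, and Lui 2024). Liu et al. (2025) give regret lower bounds. Our subject is the computation of the exploration basis.

Knuth (1985) called exact spanners optimal bases and gave a swap algorithm for approximate ones. Awerbuch and Kleinberg (2008) gave the oracle version. In numerical linear algebra, exact spanners are called dominant submatrices and the algorithm is called maxvol (Goreinov et al. 2010). Exact spanners can be computed for univariate polynomial features (Amballa, Gupta, and Bhat 2021). Allowing more than $d$ vectors also makes the problem tractable for explicit inputs (Hazan and Karnin 2016; Bhaskara, Mahabadi, and Vakilian 2023).

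Finding a globally maximum volume submatrix is hard even approximately (Çivril and Magdon-Ismail 2013), but a spanner is only a local maximum. We know of no earlier hardness result for finding one, and of no superlinear oracle lower bound.

Hiding a random path is a classical method for local search lower bounds (Aldous 1983; Aaronson 2006). In our setting the objective is a known determinant, and each query optimizes over the entire unknown set, so the path has to be hidden geometrically. For explicit inputs we use PLS (Johnson, Papadimitriou, and Yannakakis 1988), the PLS-completeness of local Max-Cut (Schäffer and Yannakakis 1991), and an exponential counter of Michel and Scott (2024), which follows Monien and Tscheuschner (2010).

## 3 Problem Settings

Arms are unit vectors in $\mathbb R^d$, and the feature vector of a key-term is a weighted average of its arms. We identify key-terms with their feature vectors, so the key-term set is a finite set $\mathcal K$ spanning $\mathbb R^d$. Up to scaling, every such set occurs when $d\ge2$, because each point of the unit ball is the midpoint of two unit vectors.

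We write $q(x)=q^\top x$, and $x[r]$ for entry $r$ of $x$. For a basis $\mathcal B$ and $x\in\mathcal B$, the *dual vector* $q_x$ equals one on $x$ and zero on the rest of $\mathcal B$. Thus $y=\sum_{x\in\mathcal B}q_x(y)x$ for every $y$.

**Definition 1 (Spanner).** A basis $\mathcal B\subseteq\mathcal K$ is a *$C$-spanner* if $|q_x(y)|\le C$ for all $x\in\mathcal B$ and $y\in\mathcal K$. A barycentric spanner is a $1$-spanner.

By Cramer's rule, swapping $x$ for $y$ multiplies the volume $|\det\mathcal B|$ by $|q_x(y)|$. Barycentric spanners are therefore the bases whose volume no single swap increases.

In the *explicit model*, $\mathcal K$ is a list of rational vectors. In the *oracle model*, a query is a nonzero vector $q$, and the answer is the lexicographically first maximizer of $q$ on $\mathcal K$. An oracle algorithm may be randomized and may use unlimited computation. It must succeed with probability at least $2/3$ on every input.

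Awerbuch and Kleinberg (2008) find a $C$-spanner with $O(d^2\log_Cd)$ queries. For $C=1+\epsilon\le2$, this is $O(d^2\epsilon^{-1}\log d)$.

## 4 Constructions and Theoretical Analysis

We first describe a general framework for hard key-term sets, then two instances of it, and then the guarantees.

### 4.1 General Framework

Fix integers $m,u\ge1$ and $R\ge2$, and an accuracy $\epsilon>0$. Put

$$\gamma=10^{-2},\quad\delta=10^{-8},\quad\tau=400u^2\epsilon,\quad\lambda=10^3\tau,\quad\mu=10^6\tau,\quad\nu=10^7\tau,$$

and assume $R\nu\le10^{-12}$. The constants are not optimized.

**Coordinates.** There are $m$ blocks. Block $j$ has two coordinates with unit vectors $o_j$ and $h_j$. It also has three sets of *register* coordinates $Z_j,P_j,Q_j$, with $|Z_j|,|Q_j|\le u$. Coordinates in $Z_j\cup P_j$ are *private*, and those in $Q_j$ are *public*. Let $h=\sum_jh_j$. A *pattern* is a vector $|S|^{-1}\sum_{r\in S}\pm e_r$ on a set $S$ of register coordinates. The pattern with all signs positive is written $\bar e_S$.

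**Steps.** There are $N=Rm$ steps, divided into $R$ consecutive sweeps. Step $k$ lies in sweep $c_k=\lceil k/m\rceil$ and belongs to block $j_k$. In the first sweep, $j_k=k$. Each later sweep visits the blocks in an independent, uniformly random order. We call $(j_k)$ the *schedule*. For $k>m$, let $k^-$ be the preceding step of the same block.

Each step also has a random *secret*. The secrets are independent of each other and of the schedule. The block and the secret of step $k$ determine three patterns:

- a *status* $z_k$ with support $Z_{j_k}$;
- a *key* $p_k$ supported on $u$ coordinates of $P_{j_k}$;
- an *announcement* $b_k$ with support $Q_{j_k}$.

Each step $k>m$ has a set $\mathcal T_k$ of *triggers*, which are patterns on public coordinates. We use three conditions.

- **(T1)** The statuses of two different steps of a block disagree in at least a quarter of their signs.
- **(T2)** If $k^->m$, then $p_k$ and $p_{k^-}$ have disjoint supports.
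- **(T3)** Give each block one of its steps as a *state*, in any way. Call step $k$ *pending* if it is later than the state of block $j_k$. If $k$ is the first pending step, then some $t\in\mathcal T_k$ agrees in sign, on its support, with the announcements of the states.

**Key-terms.** The set $\mathcal K$ consists of the following vectors and their negatives.

1. *Switches.* Each register coordinate $r$ of block $j$ has two switches,
$$s_r^+=e_r-w_r,\qquad s_r^-=(1+4\epsilon)(e_r+w_r),\qquad
w_r=\begin{cases}\gamma(o_j+h_j),&r\text{ private},\\ (\gamma/u)o_j+\gamma h,&r\text{ public}.\end{cases}$$

2. *Owners of block $j$.* For each step $k$ of the block,
$$O_k=(1+c_k\nu)o_j+\nu z_k+\tau b_k+\mathbf 1\{k>m\}\,\delta(p_k-\gamma o_j).$$
In particular, $O_j$ is its first-sweep owner. For each $S\subseteq P_j$ of size $\lceil1/\epsilon\rceil$, there is also a *decoy* owner
$$D_{j,S}=O_j+\delta(\bar e_S-\tfrac\gamma2o_j).$$

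3. *Helpers of block $j$.* These are the *idle* vector $h_j$, the *guards* $(1-\gamma/4)h_j\pm\gamma h_i$ for $i\ne j$, and, for the steps $k$ of the block,
$$W_k=(1-\tau)h_j+\mu(z_k-\gamma h_j),$$
$$A_{k,t}=W_{k^-}+2\tau h_j+\tau p_k+\lambda(t-\gamma h_j)\qquad(k>m,\ t\in\mathcal T_k).$$

If the blocks use fewer than $d$ coordinates, we add the unit vectors of the remaining ones. Up to sign they belong to every basis, and they play no further role.

The intended dynamics are as follows. A basis chooses one switch per register coordinate and thereby displays a sign there. When a trigger for the next step $k$ of a block is displayed, $A_{k,t}$ improves on the idle helper. It makes the switches display $p_k$, after which $O_k$ improves on $O_{k^-}$. The new owner changes the status, which returns the helper to idle. It also changes the announcement, which reaches all helpers through the common vector $h$. The guards, the decoys and the $W_k$ are there to absorb queries that try to skip ahead.

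### 4.2 Instances with Dense Keys

Let $|Z_j|=|Q_j|=u$ and $|P_j|=2u$. There are no decoys, since $2u<1/\epsilon$. The secret of step $k$ is a uniform string in $\{\pm1\}^u$, and $z_k,p_k,b_k$ all carry these signs. The key occupies the first half of $P_{j_k}$ in odd sweeps and the second half in even sweeps. Let
$$\mathcal T_k=\{b_l:k-1\le l\le N\}.$$

Condition (T2) is immediate. Condition (T3) holds because block $j_{k-1}$ has some state $l\ge k-1$. By Hoeffding's inequality, (T1) fails with probability at most $N^2e^{-u/8}$.

### 4.3 Instances with Sparse Keys

Dense keys need $u\gtrsim\log d$, which forces $\epsilon\lesssim1/\log^2d$. For constant $\epsilon$, we hide a key by its position and assemble a trigger from many blocks.

Let $R=2$, $|Z_j|=|Q_j|=1$ and $|P_j|=a$. The status is negative in the first sweep and positive in the second. The secret of a step is a uniform $u$-subset of $\{1,\dots,a\}$ together with an independent uniform sign. The key is the positive pattern on the corresponding subset of $P_{j_k}$, and the announcement carries the sign.

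Divide the second sweep into consecutive batches of $g$ steps. The triggers of the first batch are $\pm\bar e_{Q_1}$. Every later step has one trigger, the average of the announcements of the preceding batch.

Conditions (T1) and (T2) are immediate. For (T3), one of $\pm\bar e_{Q_1}$ always agrees with the states. If the first pending step lies in a later batch, every step of the preceding batch is the state of its block.

### 4.4 Theoretical Analysis

All proofs are in the Appendix. The first lemma excludes unintended spanners.

**Lemma 1.** *Under (T1)–(T3), every $(1+\epsilon)$-spanner of $\mathcal K$ contains $O_N$ or $-O_N$.*

The second lemma describes the queries that can expose a hidden vector.

**Lemma 2.** *Suppose $\max_{x\in\mathcal K}q(x)=1$.*

1. *If $q(O_k)=1$ and $k>m$, then $q(p_k)>\gamma/2$. Moreover, $q(p_k)\ge q(\bar e_S)+0.4\gamma$ for every decoy $D_{j_k,S}$.*
2. *If $q(W_k)=1$, then $q(z_k)>\gamma/2$.*
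3. *If $q(A_{k,t})=1$, then $q(t)>\gamma/2$, and $j_k$ is the unique index $i$ maximizing $|q(h_i)|$.*

To count queries, divide the steps into batches of size $g$, where $20g$ divides $m$. For dense keys we take $g=1$. A *level* is a multiple $\ell$ of $g$ with $m+g\le\ell\le N$. Let $\mathcal K_\ell\subseteq\mathcal K$ consist of the vectors that can be listed from the blocks and secrets of steps $1,\dots,\ell$.

A query $q$ *hits* at level $\ell<N$ if $|q(h_i)|$ has a unique maximizer $i$ and $i\in\{j_{\ell+1},\dots,j_{\ell+g}\}$. Put $\ell'=\ell+g$ if it hits, and $\ell'=\ell$ otherwise. The query *leaks* if some maximizer of $q$ on $\mathcal K$ lies outside $\mathcal K_{\ell'}$.

**Lemma 3.** *Suppose that, given the schedule and the first $\ell$ secrets, every fixed query leaks at level $\ell$ with probability at most $\pi$. Suppose also that, given the schedule, $p_N$ takes each value with probability at most $\pi$. Then an algorithm making at most $T\le(R-1)m^2/(160g^2)$ queries outputs a basis containing $\pm O_N$ with probability at most $1/5+(T+2d)\pi$.*

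The two instances give the oracle lower bounds. Below, $c>0$ is a small absolute constant.

**Theorem 4.** *For all sufficiently large $d$ and all $e^{-cd}\le\epsilon\le c/\log^2d$, finding a $(1+\epsilon)$-spanner requires*
$$\Omega\!\left(\frac{d^2}{\epsilon\,\log^4(d/\epsilon)}\right)$$
*queries. In particular, finding a barycentric spanner requires $2^{\Omega(d)}$ queries.*

This matches the Awerbuch–Kleinberg upper bound within a factor $O(\log^5(d/\epsilon))$.

**Theorem 5.** *For every $\beta\in(0,1)$ and all $d$ sufficiently large in terms of $\beta$, finding a $(1+c\beta^2)$-spanner requires at least $d^{2-\beta}$ queries.*

The last theorem treats the explicit model. A *triple* is a 0/1 vector with exactly three ones. After scaling by $1/3$, it is the feature vector of a key-term attached equally to three orthonormal arms.

**Theorem 6.**

1. *Finding a barycentric spanner of an explicit list is PLS-complete, even for lists of triples.*
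2. *There is an infinite family of lists of at most $2d$ triples, each with a starting basis, such that every sequence of volume-increasing swaps from that basis to a barycentric spanner has length $2^{d^{\Omega(1)}}$.*
3. *For 0/1 vectors with at most two ones, every sequence of volume-increasing swaps has length at most $d/2$.*

## 5 Conclusion

The swap algorithm used to precompute explorative key-terms has nearly optimal oracle complexity, from inverse polylogarithmic down to exponentially small $\epsilon$. The exact spanner specified by ConLinUCB-BS is PLS-complete to find. Equivalently, so is a dominant submatrix of a sparse 0/1 matrix. The regret analysis of that algorithm uses only the smallest eigenvalue of the chosen design, so an approximate spanner can be substituted.

Our lower bounds do not cover large approximation factors such as $C=2$. They also require the basis to consist of key-terms, and do not cover bases of convex combinations.

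## Appendix

### A. Proof of Lemma 1

In $\ell_1$ distance, every owner of block $j$ is within $2\delta$ of $o_j$. Its guards are within $1.25\gamma$ of $h_j$, and its other helpers are within $\nu$ of $h_j$.

Write $\|q\|_{\mathcal K}=\max_{x\in\mathcal K}|q(x)|$. Testing $q$ on idle helpers, on both switches of a register coordinate $r$, and on owners gives
$$|q(h_j)|,\ |q(e_r)|\le\|q\|_{\mathcal K},\qquad\|q\|_\infty\le\|q\|_{\mathcal K}/(1-2\delta).\tag{1}$$

Let $\mathcal B$ be a $(1+\epsilon)$-spanner. After changing signs, it consists of the vectors listed in Section 4.1. By (1), all its dual vectors satisfy $\|q\|_\infty\le2$.

**Step 1: the shape of the basis.** Two owners of a block, or two helpers of a block, differ by at most $2.5\gamma$ in $\ell_1$. If both were in $\mathcal B$, the dual of one would give $1\le5\gamma$. So each block has at most one owner and at most one helper in $\mathcal B$.

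Call $r$ *doubled* if both its switches are in $\mathcal B$. The dual $q$ of $s_r^+$ then satisfies $q(w_r)=-1/2$. A private coordinate cannot be doubled, because $|q(w_r)|\le4\gamma$. If another public coordinate $r'$ were also doubled, then $q(w_{r'})=0$, contradicting $|q(w_r-w_{r'})|\le4\gamma$. Hence at most one coordinate is doubled, and it is public.

Every private coordinate $r$ has a switch in $\mathcal B$. Otherwise, only the owner and helper of its block could have a nonzero entry at $r$. These entries are at most $2\delta$, too small to express $s_r^+$ with coefficients at most two.

Every block $j$ has an owner in $\mathcal B$. Suppose not, and expand $O_j$ in $\mathcal B$. Comparing private entries shows that the absolute coefficients of the private switches of block $j$ sum to at most $2\delta+2\nu$. These switches contribute at most $\gamma$ to the $o_j$ entry. The public switches of the block contribute at most $2u\cdot2\cdot2\gamma/u=8\gamma$. No other basis vector contributes. But this entry of $O_j$ is at least one.

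**Step 2: a rule for switches.** Suppose $r$ has exactly one switch $s=s_r^\sigma$ in $\mathcal B$. We say that $r$ *displays* $\sigma$. A pattern is displayed if all its signs are. Every dual vector $q\ne q_s$ satisfies
$$q(e_r)=\sigma\,q(w_r).\tag{2}$$

Define
$$F_r=\sum_{x\in\mathcal B\setminus\{s\}}q_x(w_r)\,x[r],\qquad\theta_+=1,\quad\theta_-=1+4\epsilon.$$
Entry $r$ of the expansion of $w_r$ gives $\theta_\sigma q_s(w_r)=-F_r$. Since $s_r^{-\sigma}=(\theta_{-\sigma}/\theta_\sigma)s+2\sigma\theta_{-\sigma}w_r$, we get
$$q_s(s_r^{-\sigma})=(\theta_{-\sigma}/\theta_\sigma)(1-2\sigma F_r).$$
This is at most $1+\epsilon$, so
$$F_r\le\epsilon\ \Rightarrow\ \sigma=-1,\qquad F_r\ge3\epsilon\ \Rightarrow\ \sigma=+1.\tag{3}$$

**Step 3: private registers.** Consider a block $j$ with owner $O\in\mathcal B$ and a helper $H\in\mathcal B$ that is not a guard. The distance bounds give
$$|q_O(o_j)-1|,\ |q_H(o_j)|\le4\delta,\qquad|q_H(h_j)-1|,\ |q_O(h_j)|\le2\nu.$$
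With $w=\gamma(o_j+h_j)$, both $q_O(w)$ and $q_H(w)$ therefore lie in $[0.99\gamma,1.01\gamma]$. For a private coordinate of this block,
$$F_r=q_O(w)O[r]+q_H(w)H[r].$$

Suppose $O=D_{j,S}$. At most $u\le|S|/2$ coordinates of $S$ have $H[r]\ne0$. All the others have $F_r\le\delta/|S|\le\epsilon$ and display $-1$. By (2), $q_O(\bar e_S)\le0$, and so $q_O(O_j)\ge1+0.4\gamma\delta>1+\epsilon$. This is impossible. Thus $O=O_k$ for some $k$, which we call the state of the block.

On $Z_j$, and on the support of $p_k$ when $k>m$, we have $|O[r]|\ge10|H[r]|$ and $|O[r]|\ge\nu/u$. By (3), $z_k$ is displayed, and so is $p_k$ when $k>m$.

**Step 4: a helper that is not a guard is idle.** We keep the notation of Step 3 and exclude three cases.

*Case $H=W_l$.* By (2), $q_H(z_l-\gamma h_j)\le\gamma q_H(o_j)\le4\gamma\delta$. Hence
$$1-q_H(h_j)=q_H(W_l-h_j)\le-\tau q_H(h_j)+4\gamma\delta\mu\le-\tau/2.$$
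This gives $q_H(h_j)>1+\epsilon$.

*Case $H=A_{l,t}$ with $l^-\ne k$.* By (T1) and (2), $q_H(z_{l^-})\le q_H(w)/2$, so $q_H(z_{l^-}-\gamma h_j)\le-0.4\gamma$. Hence
$$1-q_H(h_j)\le-0.4\gamma\mu+4\tau+2\lambda=-1996\tau.$$
Again $q_H(h_j)>1+\epsilon$.

*Case $H=A_{l,t}$ with $l^-=k$.* By (T2), or because $k\le m$, the owner vanishes on the support of $p_l$. There, $F_r$ has the sign of $p_l[r]$ and magnitude at least $0.99\gamma\tau/u\ge3\epsilon$. So $p_l$ is displayed. Any displayed key $p$ of the block satisfies $|q_O(p-\gamma o_j)|=\gamma|q_O(h_j)|\le2\gamma\nu$. Therefore
$$q_O(O_l)-1=q_O(O_l-O_k)\ge\nu(1-4\delta)-2.02\gamma\nu-4\tau-4\gamma\delta\nu>\epsilon.$$

**Step 5: every block has its idle helper in $\mathcal B$.** By Step 4, no helper in $\mathcal B$ has a nonzero public entry. The argument of Step 1 now shows that every public coordinate has a switch in $\mathcal B$. Counting basis elements, the number of blocks without a helper equals the number of doubled coordinates. It is zero or one.

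Let $G=(1-\gamma/4)h_j\pm\gamma h_i$ be a guard in $\mathcal B$. Then
$$|q_G(h_i)|>1/8,\tag{4}$$
since otherwise $q_G(h_j)\ge(1-\gamma/8)/(1-\gamma/4)>1+\epsilon$. If block $i$ had a helper in $\mathcal B$, we would have $|q_G(h_i)|\le2.5\gamma$, contrary to (4). So every guard in $\mathcal B$ points to a block without a helper.

It remains to exclude such a block $i$. Suppose it exists, and let $r$ be the doubled coordinate. Solving each guard for its own $h_j$ and summing gives
$$h=\Theta h_i+\sum_{h_j\in\mathcal B}h_j+\frac1{1-\gamma/4}\sum_{\text{guards }G\in\mathcal B}G\tag{5}$$
for a scalar $\Theta$, which equals one if there are no guards.

The dual $q$ of $s_r^+$ vanishes on the owners in $\mathcal B$, so $|q(o_j)|\le4\delta$ for all $j$. Since $q(w_r)=-1/2$, we have $|q(h)|\ge48$. By (5), $|\Theta|\ge24$, so some guard $G$ is in $\mathcal B$.

Its dual vanishes on both switches of $r$ and on the owners in $\mathcal B$. Thus $q_G(w_r)=0$ and $|q_G(h)|\le4\delta$. Applying $q_G$ to (5) gives $|q_G(h_i)|\le2/24$, contradicting (4).

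**Step 6: no step is pending.** Step 3 now applies to every block. Let $O=O_k$ be the owner of block $j$. We have $q_O(h)=0$, so for $r\in Q_j$,
$$F_r=(\gamma/u)\,q_O(o_j)\,\tau b_k[r].$$
Its magnitude is at least $4\epsilon(1-4\delta)\ge3\epsilon$. Thus the announcements of all states are displayed.

Suppose $k$ is the first pending step, and put $j=j_k$. Then $k>m$, block $j$ is in state $k^-$, and by (T3) some $t\in\mathcal T_k$ is displayed. Let $q$ be the dual of $h_j$. We have $q(h_j)=q(h)=1$ and $|q(o_i)|\le4\delta$ for all $i$. By (2), both $q(z_{k^-})$ and $q(t)$ are at least $\gamma(1-4\delta)$, and $q(p_k)\ge-2\gamma$. Therefore
$$q(A_{k,t})\ge1+\tau-4\gamma\delta(\mu+\lambda)-2\gamma\tau>1+\epsilon,$$
a contradiction. No step is pending, so $O_N\in\mathcal B$. $\Box$

### B. Proof of Lemma 2

Write $j=j_k$. By (1), $\|q\|_\infty\le2$, and $q$ has absolute value at most one on every pattern and every $h_i$.

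1. Here $q(o_j)\ge1-4\delta$. Write $O_k-O_j=\delta(p_k-\gamma o_j)+y$. Then $\|y\|_1\le2R\nu$, so $|q(y)|\le0.04\gamma\delta$. The inequality $q(O_k)\ge q(O_j)$ gives
$$q(p_k)\ge\gamma q(o_j)-0.04\gamma>\gamma/2.$$
The inequality $q(O_k)\ge q(D_{j,S})$ gives
$$q(p_k)-q(\bar e_S)\ge\tfrac\gamma2q(o_j)-0.04\gamma\ge0.4\gamma.$$

2. Here $q(h_j)\ge1-2\nu$. The inequality $q(W_k)\ge q(h_j)$ gives $q(z_k)\ge\gamma q(h_j)>\gamma/2$.

3. Again $q(h_j)\ge1-2\nu$. The inequality $q(A_{k,t})\ge q(W_{k^-})$ gives
$$q(t)\ge\gamma q(h_j)-3\tau/\lambda>\gamma/2.$$
For $i\ne j$, the guards give $(1-\gamma/4)q(h_j)+\gamma|q(h_i)|\le1$. Hence $|q(h_i)|\le1/4+2\nu/\gamma<q(h_j)$. $\Box$

### C. Proof of Lemma 3

Fix the algorithm's random bits, and run it against a simulated oracle that starts at level $m+g$. On each query, the simulator raises its level by $g$ if the query hits. It then returns the lexicographically first maximizer on $\mathcal K_\ell$, where $\ell$ is the updated level.

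While the level is $\ell$, the simulated run depends only on the schedule and the first $\ell$ secrets. So each query leaks with probability at most $\pi$. If none leaks, the simulated and real runs coincide.

If the simulation ends below level $N$, its output does not depend on the last secret. The restriction of $O_N$ to $P_{j_N}$ is $\delta p_N$. Each of the $d$ output vectors can therefore equal $\pm O_N$ for at most two values of $p_N$. This case contributes probability at most $2d\pi$.

It remains to bound the probability of reaching level $N$. Call a batch *eligible* if it lies in the first half of a sweep and comes after step $m+g$. The number of eligible batches is
$$N'=(R-1)\frac m{2g}-1\ge(R-1)\frac m{4g}.$$
Call an eligible batch *cheap* if the simulation passes it using at most $m/(20g)$ queries at the level just before it.

Condition on the run up to the moment that level is reached. The blocks of the batch form a uniform $g$-subset of at least $m/2$ unused blocks. Until the first hit, the queries do not depend on this subset. By a union bound, the batch is cheap with probability at most $\frac m{20g}\cdot\frac{2g}m=\frac1{10}$.

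At most $20gT/m\le N'/2$ batches can each consume more than $m/(20g)$ queries. Reaching level $N$ thus requires at least $N'/2$ cheap batches. By Markov's inequality, this has probability at most $1/5$. $\Box$

### D. Proof of Theorem 4

If a pattern $y$ has fixed support and $n$ independent uniform signs, Hoeffding's inequality gives, for fixed $q$,
$$\Pr\{|q(y)|>\tfrac\gamma4\|q\|_\infty\}\le2e^{-n\gamma^2/32}.\tag{6}$$
By (1), each conclusion $q(y)>\gamma/2$ in Lemma 2 implies the event in (6). That event does not depend on the scale or sign of $q$.

Use dense keys with $g=1$ and $u=\lceil c_1\log(d/\epsilon)\rceil$, where $c_1$ is a large constant. Let $m$ be the largest multiple of 20 with $m(4u+2)\le d$, and let $R=\lfloor10^{-12}/\nu\rfloor$. If $c$ is small enough and $d$ is large enough, the assumed range of $\epsilon$ gives $m\ge20$ and $R\ge2$. Then $m=\Theta(d/u)$ and $R-1=\Theta(1/(u^2\epsilon))$.

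Fix $q$, a level $\ell$, the schedule and the first $\ell$ secrets. Except with probability $\pi=6Ne^{-u\gamma^2/32}$, the event in (6) fails for all of $z_k,p_k,b_k$ with $k>\ell$. In that case Lemma 2 excludes, as maximizers, $\pm O_k$ and $\pm W_k$ with $k>\ell$, and $\pm A_{k,b_l}$ with $l>\ell$.

Since $l\ge k-1$, the only remaining candidates outside $\mathcal K_\ell$ are $\pm A_{\ell+1,b_\ell}$. They lie in $\mathcal K_{\ell+1}$, and by Lemma 2 they can be maximizers only if $q$ hits. So $q$ leaks with probability at most $\pi$. Also, $p_N$ takes each value with probability at most $2^{-u}\le\pi$.

By Lemmas 1 and 3, an algorithm making $T\le(R-1)m^2/160$ queries succeeds with probability at most
$$1/5+(T+2d)\pi+N^2e^{-u/8}.$$
Since $T,N\le d^2/\epsilon$, this is below $1/3$ when $c_1$ is large. Hence $\Omega(d^2/(\epsilon u^4))$ queries are necessary. A barycentric spanner is a $(1+e^{-cd})$-spanner, which gives the last assertion. $\Box$

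### E. Proof of Theorem 5

Use sparse keys with
$$u=500\lceil15/\beta\rceil,\qquad\epsilon=10^{-22}u^{-2},\qquad a=\lceil d^{\beta/3}\rceil,\qquad g=\lceil160\gamma^{-2}\log d\rceil.$$
Then $2\nu\le10^{-12}$ and $\epsilon\ge c\beta^2$. Let $m$ be the largest multiple of $20g$ with $m(a+4)\le d$. Put $u'=\lceil1/\epsilon\rceil$. For large $d$, we have $a\ge u'$ and $m=\Theta(d^{1-\beta/3})$.

Fix $q$, a level $\ell$, the schedule and the first $\ell$ secrets. The set of all $W_k$ is deterministic, so it lies in $\mathcal K_\ell$. Two kinds of vectors remain.

*Owners.* Suppose $O_k$ is a maximizer for some $k>\ell$, and normalize $q$ as in Lemma 2. Let $S$ consist of $u'$ coordinates of $P_{j_k}$ on which $q$ is largest, with ties broken by index. This set does not depend on the normalization. Outside $S$, the entries of $q$ on $P_{j_k}$ are at most $q(\bar e_S)$, and all its entries on $P_{j_k}$ lie in $[-1,1]$.

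If a fraction $f$ of the support of $p_k$ lies in $S$, it follows that $q(p_k)\le q(\bar e_S)+2f$. Lemma 2 then gives $f\ge1/500$. For a uniform $u$-subset, this has probability at most
$$2^u(u'/a)^{u/500}=O_\beta(d^{-5}).$$
The same bound holds for $-O_k$.

*Helpers.* If $k>\ell+g$, the trigger of step $k$ consists of $g$ unrevealed signs. By Lemma 2 and (6), $\pm A_{k,t}$ is a maximizer with probability at most $2d^{-5}$. If $\ell<k\le\ell+g$, these vectors lie in $\mathcal K_{\ell+g}$ and can be maximizers only if $q$ hits.

A union bound shows that Lemma 3 applies with $\pi=O_\beta(d^{-4})$. This also bounds $1/\binom au$, the probability of each value of $p_N$. By Lemma 1, an algorithm making at most $m^2/(160g^2)$ queries succeeds with probability at most $1/5+o(1)$. For large $d$, this number of queries exceeds $d^{2-\beta}$. $\Box$

### F. Proof of Theorem 6

The notation of this appendix is independent of Section 4. The problem is in PLS: an initial basis, its volume and an improving swap can all be computed in polynomial time.

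For hardness, consider $f(s)=\sum_{i<j}J_{ij}s_is_j$ on $\{\pm1\}^n$, with integer weights in binary. Finding a point at which no single flip increases $f$ includes local Max-Cut, and so is PLS-complete (Schäffer and Yannakakis 1991).

**Step 1: integer vectors.** Let $W=\max(1,\max|J_{ij}|)$ and $M=100(nW)^3$. Define $A_{ij}=-J_{ij}$ for $i<j$, $A_{ij}=1$ for $i>j$, and $A_{ii}=0$. Let $V$ consist of the $2n$ vectors $v_{i,\pm}=Me_i\pm Ae_i$.

A barycentric spanner of $V$ cannot contain both $v_{i,+}$ and $v_{i,-}$. Indeed, the dual $q$ of $v_{i,+}$ would satisfy $1\le2nW\|q\|_\infty$. For a coordinate $j$ where $|q|$ is largest, we would get $|q(v_{j,+})|\ge(M-nW)\|q\|_\infty>1$. So every barycentric spanner has the form $V_s=(v_{i,s_i})_{i\le n}$.

Expansion in principal minors gives
$$\det V_s=M^n+M^{n-2}f(s)+E(s),\qquad|E(s)|\le M^n\sum_{k\ge3}(nW/M)^k\le M^{n-2}/50.\tag{7}$$
A flip that increases $f$ therefore increases the volume, and a flip that decreases $f$ decreases it. In particular, a barycentric spanner yields a local maximum of $f$.

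By (7), all $V_s$ have volume in $[0.99M^n,1.01M^n]$. Any other basis contains a pair $v_{i,\pm}$. Subtracting one from the other and applying Hadamard's inequality bounds its volume by $2nW(M+nW)^{n-1}\le M^n/10$.

**Step 2: encoding integers by triples.** We create coordinates with labels $\phi(\cdot)\in\mathbb Z^n$, and a set $G$ of triples. Start with $n$ coordinates labelled $e_1,\dots,e_n$ and four coordinates labelled zero. Put all four triples on the latter into $G$. Their determinant is $\pm3$.

An *extension* takes distinct coordinates $a,b$, creates a coordinate $c$ with label $-\phi(a)-\phi(b)$, and adds $e_a+e_b+e_c$ to $G$. Extensions implement negation, copying, addition and doubling. Polynomially many of them produce, for each $v\in V$, a coordinate $c_v$ labelled $v$.

Let $D$ be the number of coordinates. By triangularity, $G$ is a basis of the kernel of the linear map $\phi:\mathbb R^D\to\mathbb R^n$. Reducing modulo $G$ shows that, for each $n$-subset $V'\subseteq V$,
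$$|\det(G\cup\{e_{c_v}:v\in V'\})|=3|\det V'|.\tag{8}$$

**Step 3: shrinking a vector by triples.** Let $L=D+1$. For each $v\in V$, build a gadget on $2L+4$ fresh coordinates:

- Take four fresh coordinates and all four triples on them. Let $p_0$ be the sum of two of their unit vectors.
- For $i=1,\dots,L$, take fresh coordinates $a,a'$. Add the triples $t_i=p_{i-1}+e_a$ and $t_i'=p_{i-1}+e_{a'}$, and put $p_i=e_a+e_{a'}$.
- Add the triple $p_L+e_{c_v}$.

The final list consists of $G$ and all the gadgets. It has $d+n\le2d$ triples in dimension $d=D+2n(2L+4)$.

The first $2L+4$ triples of a gadget form a basis of its fresh coordinates. We have $p_i=t_i+t_i'-2p_{i-1}$, and $p_0$ has coefficients $-\frac13,-\frac13,\frac23,\frac23$ on the first four triples. Up to scale, the unique combination cancelling the fresh coordinates is therefore
$$\sum_xF_x\,x=\rho\,e_{c_v},\qquad\rho=3\cdot2^{-L-1}<3^{-D/2},$$
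where two coefficients have $|F_x|=1$ and all others have $|F_x|\le3/4$.

A basis $\mathcal B$ omits at most one triple from each gadget. Define
$$\bar{\mathcal B}=(\mathcal B\cap G)\cup\{\rho e_{c_v}:\mathcal B\text{ contains the whole gadget of }v\}.$$
In each complete gadget, replace a triple with $|F_x|=1$ by $\rho e_{c_v}$. This preserves the volume and makes the matrix block triangular. The minor of a gadget on its fresh coordinates, with $x$ deleted, has absolute value proportional to $|F_x|$. Hence, for a constant $\kappa>0$ independent of $\mathcal B$,
$$|\det\mathcal B|=\kappa\,|\det\bar{\mathcal B}|\prod_{\text{omitted gadget triples }x}|F_x|.\tag{9}$$

**Step 4: proof of part 1.** Let $\mathcal B$ be a barycentric spanner. By (9), every omitted gadget triple has $|F_x|=1$, since otherwise a swap within its gadget increases the volume. Every swap of $\bar{\mathcal B}$ within $G\cup\{\rho e_{c_v}:v\in V\}$ is then realized by one swap of $\mathcal B$ with the same volume ratio. So no such swap increases the volume of $\bar{\mathcal B}$.

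Suppose some $y\in G$ is missing from $\bar{\mathcal B}$. Since $G$ is independent, $y$ can replace some $\rho e_{c_v}$ to give another basis. If $\bar{\mathcal B}$ has $k$ scaled vectors, its volume is at most $\rho^k3^{D/2}$. By integrality, the new volume is at least $\rho^{k-1}$, which is larger.

Thus $G\subseteq\mathcal B$. By (8), the complete gadgets form a barycentric spanner of $V$, and Step 1 gives a local maximum of $f$.

**Step 5: proof of part 2.** Call a basis *regular* if it contains $G$, its complete gadgets form some $V_s$, and its omitted triples all have $|F_x|=1$. Measure volume in units of $3\kappa\rho^nM^n$. Regular bases have volume at least $0.99$. A basis missing part of $G$ has at least $n+1$ complete gadgets, and so has volume at most $1/3$. By Step 1 and (9), any other irregular basis has volume at most $\frac34\cdot1.01$.

Volume-increasing swaps from a regular basis therefore stay regular. Each flips one sign of $s$ without decreasing $f$, and they cannot stop while some flip increases $f$.

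It remains to supply a function with a long forced sequence of flips. We use the counter of Michel and Scott, written with signed weights. Layer $i\in\{0,\dots,I\}$ is a path $y_{i,1},\dots,y_{i,8}$. Put $U_i=8^{i+1}$.

- The path weights are $(7,6,5,4,3,2,1)U_0$ in layer zero, and $(7,5,5,3,3,1,1)U_i$ for $i\ge1$.
- For $i\ge1$, join $y_{i,2},y_{i,4},y_{i,6}$ to $y_{i-1,1}$ with weights $U_i,-U_i,U_i$.
- For $i\ge1$, join $y_{i,3},y_{i,5},y_{i,7}$ to $y_{i-1,8}$ with weights $1,-1,1$.
- Two further variables are joined with weight $16U_I$, and one of them is joined to $y_{I,1}$ with weight $8U_I$.

Start with the last two variables at $+1$ and all others at $-1$. The *field* of a variable is the weighted sum of its neighbours. A flip increases $f$ if the variable disagrees with its field, and decreases $f$ if it agrees.

Suppose layers $0,\dots,i$ all equal $-\sigma$, and the field on $y_{i,1}$ from above is $8U_i\sigma$. By induction on $i$, these layers are forced to change to $\sigma$, with $y_{i,8}$ last. Call this sequence $\mathrm{Run}_i(\sigma)$. In layer zero it follows the path. For $i\ge1$ it is
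$$y_{i,1},\ y_{i,2},\ \mathrm{Run}_{i-1}(\sigma),\ y_{i,3},\ y_{i,4},\ \mathrm{Run}_{i-1}(-\sigma),\ y_{i,5},\ y_{i,6},\ \mathrm{Run}_{i-1}(\sigma),\ y_{i,7},\ y_{i,8}.$$

To check this, note that the field of $y_{i,1}$ has the sign of its field from above. The field of an even position always has the sign of its predecessor. When position $3$, $5$ or $7$ has opposite path neighbours, their contributions cancel, and its field is $\pm y_{i-1,8}$. It therefore waits until the lower run ends. Finally, flipping positions $2,4,6$ sets the field from above on $y_{i-1,1}$ to $U_i\sigma,-U_i\sigma,U_i\sigma$ in turn.

Throughout $\mathrm{Run}_I(+1)$, exactly one flip increases $f$ and every other flip decreases it. The run has at least $3^I$ flips, while $d$ is polynomial in $I$.

**Step 6: proof of part 3.** Take a nonsingular 0/1 matrix with at most two ones per column. Repeatedly expand its determinant along a row or column with a single one. What remains is empty or has exactly two ones in every row and column. In the latter case it is the incidence matrix of disjoint cycles. These are odd by nonsingularity, and each has determinant $\pm2$.

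Every volume is thus a power of two, and by Hadamard's inequality it is at most $2^{d/2}$. Each improving swap at least doubles the volume, so there are at most $d/2$ of them. $\Box$
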